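# Two Replicates Suffice: Oracle Intensity Estimation for Cox and Thinned Point Patterns with Arbitrary Isotropic Dependence in Dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider independent Cox or nondegenerately thinned point patterns with a common intensity function that is bounded above and away from zero. Each pattern is driven by an unknown stationary isotropic random measure with finite second moments. For dimension $d\ge2$ and $n\ge2$ patterns, we construct an estimator with the following property. Its integrated square error on an interior region exceeds $t$ times the mean integrated square error of the best kernel estimator, on a slightly larger tapered region, with probability at most $Ct^{-c}$. The constants do not depend on $n$, on the smoothness of the intensity, or on the dependence within the patterns. For a fixed twice continuously differentiable intensity shape, and under two conditions that make the smoothing problem nonparametric, we also obtain a bandwidth that is optimal with leading constant one. No estimator has a uniform guarantee of the first kind if $n=1$, if $d=1$, or if isotropy is dropped.

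**Keywords:** intensity function; replicated spatial point patterns; kernel estimator; bandwidth selection; oracle inequality; isotropy

**2010 Mathematics Subject Classification:** 62M30; 62G05; 60G55

## §1. Introduction

A dense patch in a map of trees, cells or disease cases has two possible explanations. The intensity may be high there, or the points may have clustered there by chance. Bartlett [1] observed that a single pattern cannot tell these apart. Inhomogeneous models therefore usually restrict the form of the intensity or the dependence between points; see [2, 3].

The ambiguity matters for the kernel estimator of the intensity proposed by Diggle [4]. A good bandwidth must retain the trend and smooth out the clusters. Data-driven smoothing is well understood for independent points [5], for Poisson processes [6], and for random measures with Poisson-type exponential moment bounds [7]. A model-free selector for a single pattern is proposed in [8]. For regression with dependent errors, optimal bandwidths are obtained in [9] under a model for the dependence and with a suitably chosen block length.

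Replication should remove the ambiguity, because the trend recurs and the clusters do not. Zhao and Zhou [10] and van Lieshout [11] expanded the mean square error of the kernel estimator for $n$ independent copies of a fixed process as $n\to\infty$. In that limit the dependence disappears from the leading term. Two cross-validation rules that leave out whole patterns were also proposed in [10]. They were compared by simulation, and the better rule depended on the strength of the clustering. Related rules appear in [12, 13], and the optimality theory of [14] for longitudinal data lets the number of subjects tend to infinity. Replicated patterns, however, are often few: the data analysed in [10] consist of twelve. We know of no result that gives, for fixed $n$, a guarantee that is uniform in the unknown dependence.

The purpose of this paper is to determine how many patterns such a guarantee requires. We work with Cox and nondegenerately thinned processes, driven by stationary isotropic random measures with finite second moments, whose intensity is bounded above and away from zero. In dimension $d\ge2$ the answer is two. From two patterns one can match the best kernel estimator up to a factor that is bounded in probability, away from the edge of the window. No mixing, ergodicity, range of dependence or smoothness is assumed. One pattern is not enough. On the line, or without isotropy, no fixed number of patterns is enough.

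Our estimator keeps the frequency bands in which two halves of the data agree. This idea comes from the Fourier shell correlation of electron microscopy [15] and from blockwise thresholding [16]. The new point is a proof that it can be calibrated from the data for every isotropic dependence structure. The proof replaces mixing by averaging over small rigid motions.

Section 2 defines the estimator and states the oracle inequality. Section 3 derives a bandwidth selector, and Section 4 gives the impossibility results. Section 5 applies the theorems to standard models. Section 6 contains the proofs, and Section 7 concludes.

## §2. The Estimator and Its Oracle Property

Let $D\subset\mathbb R^d$ be a bounded open window, and let $D'\subset D$ be a compact region of interest with nonempty interior. As in [10], the margin between them avoids edge effects. We observe independent point patterns $N_1,\dots,N_n$ on $D$ with a common Borel intensity function $\lambda$, and assume the following.

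**(C1)** For each $i$ there is a random measure $M_i$ on $\mathbb R^d$ with unit intensity and finite second moments on bounded sets, whose law is invariant under translations and rotations. Moreover, one of the following holds.

- (a) Given $M_i$, $N_i$ is a Poisson process with mean measure $\lambda(x)M_i(dx)$.
- (b) $M_i=\Phi_i/\theta_i$ for a point process $\Phi_i$ of intensity $\theta_i$, and $N_i$ retains each point $x$ of $\Phi_i\cap D$ independently with probability $p_i(x)=\lambda(x)/\theta_i$.

**(C2)** For some $\Lambda>0$ and $L\ge1$, we have $\Lambda/L\le\lambda\le\Lambda$ on $D$. In case (b), also $\int_{D'}(1-p_i)\ge1/L$.

The laws of the $M_i$ are unknown and may differ between patterns. The numbers $\Lambda$ and $L$ are also unknown.

A *cutoff* is a smooth compactly supported function with values in $[0,1]$. Write $\varphi\prec\varphi'$ if $\varphi'=1$ on a neighbourhood of the support of $\varphi$. Fix cutoffs $w\prec\chi$ supported in $D$, with $w=1$ on $D'$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$, and a subscript $D'$ refers to $L^2(D')$. We also write $\langle u,\mu\rangle=\int u\,d\mu$ for a measure $\mu$, and $\hat\mu(\omega)=\int e^{-i\omega\cdot x}\mu(dx)$.

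Let $k\in L^1\cap L^2$ be a kernel with $\int k=1$ such that, for some positive integer $m$ and some $c>0$,
$$|1-\hat k(\omega)|\ge c\min(1,|\omega|^m).\tag{1}$$
Every square integrable probability density satisfies (1) with $m=2$, and larger $m$ allows higher order kernels. Put $k_h=h^{-d}k(\cdot/h)$ and $\bar N=n^{-1}\sum_iN_i$, and define
$$\hat\lambda_h=k_h*(\chi\bar N),\qquad \mathrm{MISE}(h)=\mathsf E\|\hat\lambda_h-\chi\lambda\|^2,\qquad R=\inf_{h>0}\mathrm{MISE}(h).$$
If $k$ has bounded support and $h$ is small, $\hat\lambda_h$ coincides on $D'$ with the estimator analysed in [10]. The number $R$ is the risk of an oracle who chooses $h$ knowing both $\lambda$ and the dependence.

We now define the estimator. Let $P_A\mu$ be the function with Fourier transform $\hat\mu1_A$. Let $B_\rho=\{|\omega|\le\rho\}$ and $S_\rho=P_{B_\rho}$, and put $P_0=S_1$ and $P_j=S_{2^j}-S_{2^{j-1}}$ for $j\ge1$. Let $X_1$ be the average of the first $\lfloor n/2\rfloor$ patterns, and let $X_2$ be the average of the others. Let $\nu=\sum_iN_i(D)$, and put
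$$Q_j=\langle P_j(wX_1),P_j(wX_2)\rangle,\qquad T_j=\|S_{2^{j+1}}(\chi(X_1-X_2))\|^2+\frac{2^{jd}\nu}{n^2}.$$
Thus $Q_j$ measures the agreement of the two halves in band $j$, and $T_j$ measures the noise up to that band. Band $j$ is *admissible* if $\nu\ge1$ and $T_j\le(\nu/n)^2$. It is *accepted* if it is admissible and
$$Q_j>\|P_j(w(X_1-X_2))\|^2+\frac{T_j}{(j+1)^2}.\tag{2}$$
The estimator is
$$\tilde\lambda=\sum_{j\text{ accepted}}P_j(w\bar N).$$
Admissibility implies $2^{jd}\le\nu$, so the sum is finite. The estimator does not involve $k$, $m$, $\Lambda$ or $L$.

**Theorem 1** *Suppose that $d\ge2$ and $n\ge2$, and that (C1), (C2) and (1) hold. Then for all $t\ge1$,*
$$\mathsf P\big(\|\tilde\lambda-w\lambda\|^2>tR\big)\le C\,t^{-1/(48m)},$$
*where $C$ depends only on $D,D',w,\chi,k,m$ and $L$. In particular, the same bound holds for $\int_{D'}(\tilde\lambda-\lambda)^2$.*

This is a finite-sample bound. It is uniform in $n$, in $\Lambda$, in $\lambda$ and in the laws of the $M_i$. We have not tried to optimize the exponent. If the condition on $p_i$ in (C2) is dropped, the same proof gives the theorem with $\Lambda/(nh^d)$ added to $\mathrm{MISE}(h)$ in the definition of $R$.

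## §3. Bandwidth Selection

In this section $D'$ is convex, and $k$ is a bounded probability density with mean zero, supported in the unit ball. Let $h_0>0$ be such that $\chi=1$ on $D'+B_{h_0}$. Put $\mathrm{ISE}(h)=\int_{D'}(\hat\lambda_h-\lambda)^2$, and select
$$\hat h\in\operatorname*{argmin}_{0<h\le h_0}\int_{D'}(\hat\lambda_h-\tilde\lambda)^2.$$
Minimizers of this criterion and of $\mathrm{ISE}$ exist almost surely. Indeed, both are continuous in $h$, and as $h\to0$ they either diverge or become constant.

**Theorem 2** *Suppose that $d\ge2$ and $n\ge2$, and that (C1) and (C2) hold.*

*(a) With $R_0=\inf_{h\le h_0}\mathrm{MISE}(h)$, we have $\mathsf P(\mathrm{ISE}(\hat h)>tR_0)\le Ct^{-1/96}$ for all $t\ge1$, where $C$ is as uniform as in Theorem 1.*

*(b) Fix $L$ and a function $\lambda_0\in C^2(D)$ such that $b(x)=\frac12\int k(y)\,y^{\mathsf T}\nabla^2\lambda_0(x)\,y\,dy$ does not vanish identically on $D'$. Fix $h_0$ sufficiently small, depending only on $\lambda_0,k,L$ and the regions. Consider any sequence of models with $\lambda=\Lambda\lambda_0$, in which $n$, $\Lambda$ and the laws of the $M_i$ may vary. Put $R'=\inf_{h\le h_0}\mathsf E\,\mathrm{ISE}(h)$, and assume that*
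$$R'/\Lambda^2\to0,\qquad \int_{D'}\mathsf{Var}\,\hat\lambda_h(x)\,dx=o(R')\ \text{ for each fixed }h\in(0,h_0].\tag{3}$$
*Then*
$$\mathrm{ISE}(\hat h)=\inf_{0<h\le h_0}\mathrm{ISE}(h)+o_P(R').$$

The first condition in (3) says that the oracle is consistent. The second says that its risk is larger than the variance at any fixed resolution. In part (b), the estimator and the oracle are compared on the same region, and $n$ may stay equal to two. Whenever $R'=O_P(\inf_h\mathrm{ISE}(h))$, the conclusion reads $\mathrm{ISE}(\hat h)/\inf_h\mathrm{ISE}(h)\to1$ in probability, which is the form of Stone's theorem [5].

## §4. Necessity of Replication, Dimension and Isotropy

Theorem 1 assumes $n\ge2$, $d\ge2$ and isotropy. None of these can be removed, whatever estimator is used.

**Theorem 3** *Let $k$ satisfy (1) and let $L=2$. Fix $n$ and $d$, and consider independent and identically distributed Cox patterns satisfying (C1) and (C2), in one of the following cases:*

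*(a) $n=1$ and $d\ge1$;*

*(b) $d=1$ and $n\ge1$;*

*(c) $d\ge2$ and $n\ge1$, with rotation invariance deleted from (C1).*

*Then for every estimator $\lambda^*$, even one that knows $\Lambda$, and every $t>0$,*
$$\sup\ \mathsf P\Big(\int_{D'}(\lambda^*-\lambda)^2>tR\Big)=1,$$
*where the supremum is over all such models. The same holds with $R_0$ in place of $R$.*

Part (a) is a quantitative form of Bartlett's observation. Parts (b) and (c) hold for a different reason. Stationary noise can be concentrated on a single frequency, and then all $n$ replicates have nearly the same phase with a probability that does not depend on that frequency. Among many frequencies, some will imitate a trend. Isotropy in dimension $d\ge2$ spreads the noise over a sphere of frequencies, and chance agreement becomes rare as the sphere grows.

## §5. Application

Condition (C1) contains the usual constructions of reweighted stationary isotropic processes [2, 3]. Case (a) includes log-Gaussian Cox processes with isotropic covariance, and the Poisson and Neyman–Scott processes simulated in [10]. Case (b) includes independent thinnings of stationary isotropic determinantal, Gibbs and hard-core processes, and of randomly moved lattices. We give two regimes in which (3) holds, with $\lambda_0$ and $k$ as in Theorem 2(b).

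First let $n\to\infty$ with the law of the patterns fixed, as in [10, 11]. The variance at a fixed bandwidth is $O(1/n)$. On the other hand $R'\to0$, and $R'\ge cn^{-4/(4+d)}$ by (19) below. Hence (3) holds.

Next let $n=2$, and observe Cox patterns in a window of growing diameter $T$, rescaled to $D$. Thus $\Lambda=T^d$ and $M_i(B)=T^{-d}M_i^0(TB)$. Suppose that the spectral density of $M_i^0$ is of exact order $|\omega|^{\gamma-d}$ on $B_1$ and bounded elsewhere, where $0<\gamma\le d$. The case $\gamma<d$ is long-range clustering.

For $1/T\le h\le h_0$, the integrated variance of $\hat\lambda_h/\Lambda$ on $D'$ is of order $(Th)^{-\gamma}$. The lower bound is (19), and the upper bound follows by splitting the spectral integral at $|\omega|=1/h$. Therefore $R'/\Lambda^2\asymp T^{-4\gamma/(4+\gamma)}$, and (3) holds. The optimal bandwidth has order $T^{-\gamma/(4+\gamma)}$, whereas the Poisson variance formula would suggest $T^{-d/(4+d)}$. By Theorem 2, $\hat h$ attains the optimal error from two patterns without knowledge of $\gamma$.

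## §6. Proofs

Until the proof of Theorem 3, we assume $d\ge2$ and $n\ge2$. We divide the $N_i$ and $\lambda$ by $\Lambda$, which does not change the accepted bands, and we extend $\lambda$ by zero outside $D$. Thus $1/L\le\lambda\le1$ on $D$. With $\sigma^2=1/(n\Lambda)$, the last term of $T_j$ becomes $2^{jd}\nu\sigma^4$, and the admissibility bound becomes $T_j\le(\nu\sigma^2)^2$. The constants $C,c$ are independent of $n$, $\Lambda$, $j$, $t$ and the laws of the $M_i$. Before the proof of Theorem 2(b), they are also independent of $\lambda$.

Let $\ell$ be Lebesgue measure, and let $Y_1,Y_2$ be the averages of the $M_i$ over the two halves. These are independent and invariant in law under rigid motions. For $a=1,2$ put
$$f=w\lambda,\quad \zeta_a=Y_a-\ell,\quad \eta_a=X_a-\lambda Y_a,\quad \xi_a=X_a-\lambda\ell,\quad \bar\xi=\bar N-\lambda\ell .$$
The measure $\bar N$ is a convex combination of $X_1$ and $X_2$ with weights at least $1/3$. Conditioning on the $M_i$ gives
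$$\mathsf E|\langle u,\eta_a\rangle|^2\le3\sigma^2\|u\|^2,\qquad \mathsf E\|S_\rho(\chi\eta_a)\|^2\le C\sigma^2\rho^d.\tag{4}$$

Fix an even Schwartz probability density $\kappa$ with $0\le\hat\kappa\le1_{B_1}$, and put $\kappa_\rho=\rho^d\kappa(\rho\,\cdot)$. For finite signed measures define
$$[\mu,\mu']_\rho=\iint\kappa_\rho(x-y)\,\mu(dx)\mu'(dy),\qquad [\mu]_\rho=[\mu,\mu]_\rho^{1/2}.$$
Then $[\cdot]_\rho$ is a translation invariant seminorm. It is increasing on positive measures, and $[\mu]_\rho\le\|S_\rho\mu\|$. The first lemma is a classical positivity argument going back to Wiener.

**Lemma 4** *If $|\zeta|\le\mu$ and $B$ is any ball of radius $2\rho$, then $\|P_B\zeta\|\le C[\mu]_\rho$.*

**Proof** For every $v$,
$$(2\pi)^{-d}\int\hat\kappa\Big(\frac{\omega-v}{\rho}\Big)|\hat\zeta(\omega)|^2d\omega\le\iint\kappa_\rho(x-y)\,|\zeta|(dx)|\zeta|(dy)\le[\mu]_\rho^2 .$$
Since $\hat\kappa\ge1/2$ near the origin, it remains to cover $B$ by boundedly many balls of radius $c\rho$. □

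The bias is measured by
$$\beta(\rho)^2=(2\pi)^{-d}\int\min(1,|\omega|/\rho)^{2m}\,|\widehat{\chi\lambda}(\omega)|^2d\omega .$$
This function is nonincreasing, and
$$\beta(\rho/2)\le2^m\beta(\rho),\qquad \beta(\rho)\ge c\min(1,\rho^{-m}).\tag{5}$$
The second inequality holds because $|\widehat{\chi\lambda}|\ge c$ on a fixed ball around the origin.

Fix a radial Schwartz function $\psi$ with $1_{B_{1/2}}\le\hat\psi\le1_{B_1}$, and put $\psi_\rho=\rho^d\psi(\rho\,\cdot)$.

**Lemma 5** *Let $\vartheta\prec\chi$ be a cutoff, and let $\varphi$ be $\vartheta$, $\vartheta\lambda$ or $\vartheta/\lambda$. For fixed $\varepsilon\in(0,1)$ and all $\rho\ge1$, we have $\|\varphi-S_{\varepsilon\rho/2}\varphi\|\le C\beta(\rho)$.*

**Proof** Write $\varphi=\vartheta F(\chi\lambda)$, where $F$ is smooth, compactly supported, and $F(0)=0$. The function $u=\psi_\rho*(\chi\lambda)$ satisfies
$$\|u\|_\infty\le C,\qquad\|\chi\lambda-u\|\le C\beta(\rho),\qquad\|u\|_{H^m}\le C\rho^m\beta(\rho).$$
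Moser's inequality [17, Chapter 13, §3] states that $\|F(u)\|_{H^m}\le C(1+\|u\|_{H^m})$, with $C$ depending on $F$, $m$ and a bound for $\|u\|_\infty$. Hence $\varphi$ lies within $C\beta(\rho)$, in $L^2$, of a function whose $H^m$ norm is at most $C\rho^m\beta(\rho)$. The assertion follows. □

For such $\varphi$, write $\varphi^\flat=\psi_{\varepsilon\rho}*\varphi$ and $\varphi^\sharp=\varphi-\varphi^\flat$. Lemma 5 and the rapid decay of $\psi$ give the following properties.

**(P1)** The Fourier transform of $\varphi^\flat$ is supported in $B_{\varepsilon\rho}$, and $(1+|x|)|\varphi^\flat(x)|\le C$. Also $|\widehat{\varphi^\sharp}|\le|\hat\varphi|1_{\{|\omega|>\varepsilon\rho/2\}}$, so that $\|\varphi^\sharp\|\le C\beta(\rho)$.

**(P2)** Outside any fixed neighbourhood of the support of $\varphi$, we have $|\varphi^\flat|=|\varphi^\sharp|\le C\rho^{-m-d}$. If $\varphi$ is a cutoff, then $|\varphi^\sharp|\le C\rho^{-m-d}$ everywhere.

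Let $\vartheta$ be a cutoff, $|\zeta|\le\mu$, $A\subset B_{2\rho}$ and $A+B_{\varepsilon\rho}\subset A'$. Splitting $\vartheta=\vartheta^\flat+\vartheta^\sharp$ and using Lemma 4, we obtain
$$\|P_A(\vartheta\zeta)\|\le C\|P_{A'}\zeta\|+C\rho^{-m-d}[\mu]_\rho .\tag{6}$$
The constant is the same for all rigid images of $\vartheta$.

The next lemma takes the place of a mixing condition. It is the only step that uses isotropy.

**Lemma 6** *Let $\varphi$ be $f$ or a cutoff, and let $\vartheta'$ be a cutoff with $\varphi\prec\vartheta'\prec\chi$. Let $A,A'\subset\{1/4\le|\omega|\le3/2\}$ be closed annuli centred at the origin with $A+B_{2\varepsilon}\subset A'$. Let $Y$ be a random measure invariant in law under rigid motions, and put $\zeta=Y-\ell$. If $\rho\ge1$ and $u$ is a fixed real $L^2$ function with $\hat u$ supported in $\rho A$, then with probability at least $1-\rho^{-1/2}$,*
$$|\langle u,\varphi^\flat\chi\zeta\rangle|\le C\|u\|\Big\{\rho^{-1/4}\|P_{\rho A'}(\vartheta'\zeta)\|+\rho^{-m-d}[\chi(Y+\ell)]_\rho\Big\}.\tag{7}$$

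**Proof** Choose a cutoff $\vartheta$ with $\varphi\prec\vartheta\prec\vartheta'$. Choose a compact neighbourhood $G$ of the identity in the group of rigid motions such that, for all $g\in G$, the image $g\vartheta$ equals one on a fixed neighbourhood of the support of $\varphi$, and $g\vartheta\prec\vartheta'$.

Fix a realization of $Y$, and put $A''=A+B_\varepsilon$, $F=u\varphi^\flat$ and $W=P_{\rho A''}(\vartheta\zeta)$. Since $\hat F$ is supported in $\rho A''$, for $g\in G$ we have
$$\langle u,\varphi^\flat\chi\,g\zeta\rangle=\langle F,gW\rangle+\langle u,\varphi^\flat(\chi-g\vartheta)\,g\zeta\rangle .$$
By (P2) and Lemma 4, the last term is at most $C\|u\|\rho^{-m-d}[\chi(gY+\ell)]_\rho$ in absolute value. Moreover $gW=P_{\rho A''}((g\vartheta)\vartheta'g\zeta)$. So (6) gives, for every $g\in G$,
$$\|W\|\le C\|P_{\rho A'}(\vartheta'g\zeta)\|+C\rho^{-m-d}[\chi(gY+\ell)]_\rho .$$

Write $g$ as a rotation $O$ followed by a translation by $x$. Plancherel's theorem in $x$ gives
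$$\int_{SO(d)}\int_{\mathbb R^d}\langle F,gW\rangle^2dx\,dO=(2\pi)^{-d}\int|\hat W(\omega)|^2\int_{SO(d)}|\hat F(O\omega)|^2dO\,d\omega .$$
The inner integral is the mean of $|\hat F|^2$ over the sphere of radius $s=|\omega|\ge\rho/4$. We bound it by the standard trace estimate. For each unit vector $v$,
$$|\hat F(sv)|^2\le2\int_s^{s+1}\big(|\hat F|^2+|\nabla\hat F|^2\big)(s'v)\,ds'.$$
Integrating over $v$ and using (P1), the spherical mean is at most
$$Cs^{1-d}\int(1+|x|^2)F(x)^2dx\le C\rho^{-1}\|u\|^2,$$
because $d\ge2$.

Thus, for $g$ drawn from normalized Haar measure on $G$, the mean of $\langle F,gW\rangle^2$ is at most $C\rho^{-1}\|u\|^2\|W\|^2$. By Markov's inequality, (7) holds with $gY$ in place of $Y$ for all but a fraction $\rho^{-1/2}$ of the $g\in G$. Now take expectations and use that $gY$ has the law of $Y$. □

The rough part of $\lambda$ is handled by averaging over translations.

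**Lemma 7** *Let $Y$ be a stationary random measure, $\zeta=Y-\ell$, and $D_1$ a compact subset of the interior of $\{\chi=1\}$. For $j$ in some set of integers larger than $j_0\ge0$, let $U_j\subset B_{2^{j+1}}$ be disjoint sets, and let $\varphi_j$ be bounded Borel functions in $L^2$. Suppose that $|\varphi_j|\le C2^{-j(m+d)}$ outside $D_1$, and that $|\hat\varphi_j|\le|\hat\varphi_*|$ for a single $\varphi_*$ with $\|\varphi_*\|\le C\beta(2^{j_0})$. Then for all $t>0$,*
$$\mathsf E\sum_j1\big\{[\chi(Y+\ell)]_{2^j}\le t\big\}\,\|P_{U_j}(\varphi_j\chi\zeta)\|^2\le Ct^2\beta(2^{j_0})^2 .$$

**Proof** Let $g_x$ denote translation by $x$. Choose a cutoff $\vartheta$ and $\delta>0$ such that $g_x\vartheta=1$ on $D_1$ and $g_x\vartheta\prec\chi$ for $|x|\le\delta$. By stationarity we may replace $Y$ by $g_xY$ and average over $|x|\le\delta$. We bound this average for each realization of $Y$. Write
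$$\varphi_j\chi\,g_x\zeta=\varphi_j\,g_x(\vartheta\zeta)+\varphi_j(\chi-g_x\vartheta)\,g_x\zeta .$$
By Lemma 4 and (5), the second terms contribute at most $Ct^2\sum_{j>j_0}4^{-j(m+d)}\le Ct^2\beta(2^{j_0})^2$.

For the first terms, Plancherel's theorem in $x$ gives
$$\int_{\mathbb R^d}\|P_{U_j}(\varphi_j\,g_x(\vartheta\zeta))\|^2dx=(2\pi)^{-d}\int|\hat\varphi_j(v)|^2\,\|P_{U_j-v}(\vartheta\zeta)\|^2dv .$$
Let $J$ be any index whose indicator equals one for some $|x|\le\delta$. Then $[\vartheta(Y+\ell)]_{2^J}\le t$. The sets $U_j-v$ with $j\le J$ are disjoint and lie in a ball of radius $2^{J+1}$. By Lemma 4, the sum of the last display over $j\le J$ is at most $C\|\varphi_*\|^2t^2$. Taking the supremum over such $J$ completes the proof. □

We now put
$$e_j=\sum_{a=1}^2[\chi(Y_a+\ell)]_{2^j},\qquad \Delta_j=\|S_{2^{j+1}}(\chi\lambda(Y_1-Y_2))\| .$$

**Lemma 8** *For $t\ge1$ there is an event $\Omega_t$ with $\mathsf P(\Omega_t^c)\le C/t$ on which $\|\tilde\lambda\|\le Ct$, and $e_j\le Ct$ for every admissible $j$.*

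**Proof** Put $\rho_t=2(t/\sigma^2)^{1/d}$, and let $\Omega_t$ be the event that
$$\nu\sigma^2\le t,\qquad\max_a\|S_{\rho_t}(\chi\eta_a)\|\le t,\qquad\sup_{\rho>0}[\chi Y_1,\chi Y_2]_\rho\le t .$$
The first two conditions fail with probability at most $C/t$, by Markov's inequality and (4).

For the third, replace $Y_2$ by $g_xY_2$ with $|x|\le1$, which preserves the joint law. Then $[\chi Y_1,\chi g_xY_2]_\rho\le(\kappa_\rho*\Pi)(x)$, where $\Pi$ is the image under $(y,z)\mapsto y-z$ of $Y_1\otimes Y_2$ restricted to $D\times(D+B_1)$. The weak-type maximal inequality [18, Chapters I and III] states that
$$\ell\{x:\sup_\rho(\kappa_\rho*\Pi)(x)>t\}\le C\,\Pi(\mathbb R^d)/t .$$
By independence, $\mathsf E\,\Pi(\mathbb R^d)\le C$. Averaging over $x$ gives the required bound.

On $\Omega_t$, an admissible $j$ satisfies $2^{jd}\le\nu\le t/\sigma^2$, and so $2^{j+1}\le\rho_t$. Hence $\Delta_j\le T_j^{1/2}+2t\le3t$. With $\rho=2^j$, positivity gives
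$$L^{-2}\sum_a[\chi Y_a]_\rho^2\le\sum_a[\chi\lambda Y_a]_\rho^2=[\chi\lambda(Y_1-Y_2)]_\rho^2+2[\chi\lambda Y_1,\chi\lambda Y_2]_\rho\le9t^2+2t .$$
Thus $e_j\le Ct$. If $J$ is the largest admissible index, Lemma 4 gives
$$\|\tilde\lambda\|\le\|S_{2^J}(w\bar N)\|\le C[\chi\bar N]_{2^J}\le C(e_J+2t)\le Ct .$$
If no index is admissible, then $\tilde\lambda=0$. □

The next lemma shows that the error at high frequencies is controlled by the bias alone. Put $c_0=\int\chi/(2L)$.

**Lemma 9** *There is a constant $j_*$ such that for all $j_0\ge j_*$ and $t\ge1$,*
$$\mathsf P\Big(\|(I-S_{2^{j_0}})(\tilde\lambda-f)\|^2>Ct^3\beta(2^{j_0})^2\Big)\le\mathsf P(\nu\sigma^2<c_0)+C/t+C2^{-j_0/8}.$$

**Proof** Put $\beta_0=\beta(2^{j_0})$ and $K=4m+1$. Choose cutoffs $w\prec\chi_1\prec\dots\prec\chi_K\prec\chi$. Choose $\varepsilon\in(0,1/2)$ and closed annuli
$$\{1/2\le|\omega|\le1\}=A^0\subset A^1\subset\dots\subset A^K\subset\{1/4\le|\omega|\le3/2\}$$
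with $A^l+B_{2\varepsilon}\subset A^{l+1}$. We work on $\Omega_t\cap\{\nu\sigma^2\ge c_0\}$.

Fix $j>j_0$ and put $\rho=2^j$. Each estimate below holds whenever $j$ is admissible, outside an event of probability at most $C\rho^{-1/8}$. The union of these events over $j>j_0$ has probability at most $C2^{-j_0/8}$.

*Step 1. The noise in one half is controlled by the difference of the two halves.* Put $u_l=P_{\rho A^l}(\chi_l\zeta_1)$ and $v_l=P_{\rho A^l}(\chi_l\zeta_2)$. Decomposing $v_l$ along and orthogonally to $u_l$ gives
$$\|v_l\|\le\|u_l-v_l\|+|\langle u_l,v_l\rangle|/\|u_l\|,$$
with $0/0=0$. We have $\langle u_l,v_l\rangle=\langle u_l,(\chi_l^\flat+\chi_l^\sharp)\chi\zeta_2\rangle$. Condition on the first half of the data. Apply Lemma 6 to the term with $\chi_l^\flat$, and apply (P2) and Lemma 4 to the term with $\chi_l^\sharp$. Since $e_j\le Ct$, we obtain for $l<K$
$$\|v_l\|\le\|u_l-v_l\|+C\rho^{-1/4}\|v_{l+1}\|+Ct\rho^{-m-d}.\tag{8}$$

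With $\varphi=\chi_l/\lambda$, we have
$$u_l-v_l=P_{\rho A^l}\big((\varphi^\flat+\varphi^\sharp)\chi\lambda(\zeta_1-\zeta_2)\big).$$
By (P1), the part with $\varphi^\flat$ has norm at most $C\Delta_j$. For the other part, apply Lemma 7 to each of $Y_1$ and $Y_2$, with the single index $j$, $U_j=\rho A^l$ and $\varphi_j=\varphi_*=\varphi^\sharp\lambda$. Markov's inequality then gives
$$\|u_l-v_l\|\le C\Delta_j+C\rho^{1/16}t\beta_0 .$$

By Lemma 4, $\|v_K\|\le Ce_j\le Ct$. We iterate (8) $4m$ times and use $\rho^{-m}\le C\beta_0$, which follows from (5). This gives
$$\|v_1\|\le C\Delta_j+C\rho^{1/16}t\beta_0 .\tag{9}$$

*Step 2. Comparison with $T_j$.* Since $\nu\sigma^2\ge c_0$, we have $\sigma\rho^{d/2}\le CT_j^{1/2}$. By (4) and Markov's inequality,
$$\Delta_j\le T_j^{1/2}+\rho^{1/16}\sigma\rho^{d/2}\le C\rho^{1/16}T_j^{1/2}.\tag{10}$$

*Step 3. An accepted band is small.* Put $y_a=P_j(wX_a)$. Then
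$$Q_j=\langle y_1,f\rangle+\langle y_1,f^\sharp\chi\zeta_2\rangle+\langle y_1,f^\flat\chi\zeta_2\rangle+\langle y_1,w\eta_2\rangle .$$
Condition on the first half. Apply Lemma 6 with $\vartheta'=\chi_1$ to the third term, and apply (4) and Markov's inequality to the fourth. With $G_j=\|P_j(f^\sharp\chi\zeta_2)\|$, we obtain
$$|Q_j|\le\|y_1\|\Big\{\|P_jf\|+G_j+C\rho^{-1/4}\|v_1\|+Ct\rho^{-m-d}+\rho^{1/4}\sigma\Big\}.$$
By (9) and (10), the expression in braces is at most
$$\|P_jf\|+G_j+C\rho^{-3/16}t\beta_0+C\rho^{-3/16}T_j^{1/2}.$$

Suppose now that $j$ is accepted. By (2),
$$\|y_1\|^2+\|y_2\|^2=\|y_1-y_2\|^2+2Q_j<3Q_j,\qquad T_j<(j+1)^2Q_j .$$
Therefore
$$(Q_j/3)^{1/2}\le\|P_jf\|+G_j+C\rho^{-3/16}t\beta_0+C\rho^{-3/16}(j+1)Q_j^{1/2}.$$
For $j>j_*$, the last term can be absorbed into the left side. Also $\|P_j(w\bar N)\|^2\le3Q_j$. Hence, for an accepted band,
$$\|P_j(\tilde\lambda-f)\|^2\le C\big\{\|P_jf\|^2+G_j^21\{e_j\le Ct\}+2^{-3j/8}t^2\beta_0^2\big\}.\tag{11}$$
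For a band that is not accepted, (11) is trivial.

*Step 4. Summation.* By Lemma 5, $\sum_{j>j_0}\|P_jf\|^2\le C\beta_0^2$. Apply Lemma 7 with $U_j$ the $j$th band, $\varphi_j$ the function $f^\sharp$ at $\rho=2^j$, and $\varphi_*=f-S_{\varepsilon2^{j_0}/2}f$. It shows that $\sum_{j>j_0}G_j^21\{e_j\le Ct\}$ has expectation at most $Ct^2\beta_0^2$. So this sum is at most $t^3\beta_0^2$ outside an event of probability $C/t$. Summing (11) over $j>j_0$ proves the lemma. □

The low frequencies are handled deterministically. For $\rho\ge2$ put
$$Z(\rho)=\sum_{a=1}^2\Big\{\|S_\rho(\chi\xi_a)\|+\rho^{-m}|\chi\xi_a|(\mathbb R^d)\Big\}+(\rho^d\nu\sigma^4)^{1/2}.$$
Note that $\mathsf E|\chi\xi_a|(\mathbb R^d)\le C$ and $\mathsf E\nu\sigma^2\le C$. For smooth compactly supported $\varphi$, splitting the Fourier integral at $\rho$ gives
$$|\langle\varphi,\chi\xi_a\rangle|\le\|\varphi\|\,\|S_\rho(\chi\xi_a)\|+|\chi\xi_a|(\mathbb R^d)\int_{|\omega|>\rho}|\hat\varphi|\le C_\varphi Z(\rho).\tag{12}$$

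**Lemma 10** *There is $c_1>0$ such that, if $Z(2^{j_0+1})\le c_1$, then $\nu\sigma^2\ge c_0$ and, for all $j\le j_0$,*
$$\|S_{2^j}(\tilde\lambda-f)\|^2\le C\Big\{T_j+\sum_a\|S_{2^j}(w\xi_a)\|^2\Big\}.\tag{13}$$
*For $j=j_0$, the right side is at most $CZ(2^{j_0+1})^2$.*

**Proof** Write $Z=Z(2^{j_0+1})$. By (12) with a cutoff $\varphi\succ\chi$,
$$\nu\sigma^2\ge\langle\chi,\bar N\rangle\ge2c_0-CZ .$$
Also $T_j\le T_{j_0}\le Z^2$ for $j\le j_0$. So for small $c_1$ we have $\nu\sigma^2\ge c_0$, and all bands up to $j_0$ are admissible.

In an accepted band $i\le j$, the error is $P_i(w\bar\xi)$. In a rejected band, the error is $-P_if$. Put $y_a=P_i(wX_a)$. In the rejected case (2) fails, so
$$\Big\|\frac{y_1+y_2}{2}\Big\|^2=Q_i+\frac14\|y_1-y_2\|^2\le\frac54\|y_1-y_2\|^2+\frac{T_j}{(i+1)^2}.$$
Since $y_a=P_if+P_i(w\xi_a)$, in both cases the squared error is at most $C\sum_a\|P_i(w\xi_a)\|^2+2T_j/(i+1)^2$. Summing over $i\le j$ gives (13).

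The last assertion follows from (6), applied with $\vartheta=w$ and $\zeta=\chi\xi_a$, together with the bound $[\mu]_\rho\le C\rho^{d/2}\mu(\mathbb R^d)$. □

**Proof of Theorem 1** Let $r$ be the value of $R$ in the present units. We show that, for all large $t$,
$$\mathsf P\big(\|\tilde\lambda-f\|^2>Ct^3r\big)\le Ct^{-1/(16m)}.\tag{14}$$
The theorem follows on renaming $Ct^3$ as $t$.

If $r\ge1/t$, Lemma 8 gives $\|\tilde\lambda-f\|^2\le Ct^2\le Ct^3r$ on $\Omega_t$, and (14) holds.

Let $r<1/t$. Choose $c_2>0$ with $|\hat k|\ge1/2$ on $B_{c_2}$. We claim that, for every $h$,
$$\mathrm{MISE}(h)\ge c\Big\{\beta(1/h)^2+\sum_a\mathsf E\|S_{c_2/h}(\chi\xi_a)\|^2+\sigma^2h^{-d}\Big\}.\tag{15}$$
The first term bounds the squared bias from below, by (1). The second bounds the variance from below, by Plancherel's theorem and the independence of $\xi_1$ and $\xi_2$. The third bounds the expected conditional variance given the $M_i$ from below, by (C2). In particular $r>0$.

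Choose $h$ with $\mathrm{MISE}(h)\le2r$. By (5) and (15), $1/h\ge cr^{-1/(2m)}$. Define $j_0$ by $2^{j_0+1}\le c_2/h<2^{j_0+2}$. For large $t$ we have $j_0\ge j_*$, and (5) and (15) give
$$\beta(2^{j_0})^2\le Cr,\qquad \mathsf EZ(2^{j_0+1})\le Cr^{1/2},\qquad 2^{-j_0/8}\le Cr^{1/(16m)} .$$
Thus $Z(2^{j_0+1})\le\min(c_1,tr^{1/2})$ outside an event of probability $Cr^{1/2}+C/t$. Lemma 10 bounds the error in the bands up to $j_0$, and Lemma 9 bounds it in the remaining bands. Since $r<1/t$, this proves (14). □

**Proof of Theorem 2** For every $h\le h_0$, the definition of $\hat h$ and the triangle inequality give
$$\mathrm{ISE}(\hat h)^{1/2}\le\mathrm{ISE}(h)^{1/2}+2\|\tilde\lambda-\lambda\|_{D'}.\tag{16}$$
Since $\mathsf E\,\mathrm{ISE}(h)\le\mathrm{MISE}(h)$, part (a) follows from Markov's inequality and Theorem 1 with $m=2$.

For part (b), let $r$ be the value of $R'$ in the present units, so that $r\to0$. Let $b_h$ be the bias of $\hat\lambda_h$ on $D'$. The map $h\mapsto h^{-2}b_h$ is continuous into $L^2(D')$ and tends to $b\ne0$ as $h\to0$. Hence, for small $h_0$,
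$$\{h^{-2}b_h:0<h\le h_0\}\ \text{ has compact closure in }L^2(D')\setminus\{0\}.\tag{17}$$

*Step 1. The noise at low frequencies.* Let $\Gamma$ be the Bartlett spectral measure [19, §8.2] of $\bar M=n^{-1}\sum_iM_i$. It is normalized so that $\mathsf{Var}\langle u,\bar M\rangle=\int|\hat u|^2d\Gamma$ for Schwartz functions $u$ and for bounded $u$ of compact support. Put $V(\rho)=\Gamma(B_\rho)+\sigma^2\rho^d$.

We have $\mathsf{Var}\langle\kappa_\rho e^{iv\cdot},\bar M\rangle\le\mathsf E\langle\kappa_\rho,\bar M\rangle^2\le1+\Gamma(B_\rho)$. The covering argument of Lemma 4 therefore gives
$$\sup_v\Gamma(v+B_\rho)\le C(1+\Gamma(B_\rho)).\tag{18}$$

For $x\in D'$ and $|\omega|\le1/h$, the Fourier transform of $k_h(x-\cdot)\lambda$ has modulus at least $\cos(1)/L$. By (C2), the expected conditional variance of $\hat\lambda_h$ given the $M_i$, integrated over $D'$, is at least $c\sigma^2h^{-d}$ when $h_0$ is small. Hence
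$$\int_{D'}\mathsf{Var}\,\hat\lambda_h(x)\,dx\ge cV(1/h),\qquad \mathsf E\,\mathrm{ISE}(h)\ge c\{h^4+V(1/h)\}.\tag{19}$$
Taking $h$ with $\mathsf E\,\mathrm{ISE}(h)\le2r$, we find that $V(\rho_*)\le Cr$ for $\rho_*=cr^{-1/4}$. By (3) and (19), $V(\rho)=o(r)$ for each fixed $\rho$.

For $\varphi\in\{w,\chi\}$, (4) and Fubini's theorem give
$$\mathsf E\|S_\rho(\varphi\xi_a)\|^2\le C\int|\widehat{\varphi\lambda}(v)|^2\,\Gamma(v+B_\rho)\,dv+C\sigma^2\rho^d .$$
Let $\rho\le\rho_*/2$. Since $\varphi\lambda$ is a fixed element of $H^2$, (18) shows that the region $|v|>\rho_*/2$ contributes $o(\rho_*^{-4})=o(r)$. On the remaining region, $\Gamma(v+B_\rho)\le V(|v|+\rho)\le Cr$. Using dominated convergence for the second assertion, we obtain
$$\mathsf E\|S_\rho(\varphi\xi_a)\|^2\le Cr\ \ (\rho\le\rho_*/2),\qquad \mathsf E\|S_\rho(\varphi\xi_a)\|^2=o(r)\ \ (\rho\text{ fixed}).\tag{20}$$

*Step 2. The error of $\tilde\lambda$.* Lemmas 9 and 10 do not involve the kernel, and we use them with $m=3$. Since $\chi\lambda\in H^2$, we have $\beta(\rho)=o(\rho^{-2})$. So we can choose $\rho_0=2^{j_0}\to\infty$ with $\rho_0=o(\rho_*)$ and $\beta(\rho_0)^2=o(r)$. By (5) and (20), $Z(2\rho_0)=O_P(r^{1/2})$.

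Put $z=S_{\rho_0}(\tilde\lambda-f)$. Lemmas 9 and 10, together with (20), give
$$\|\tilde\lambda-f-z\|=o_P(r^{1/2}),\qquad\|z\|=O_P(r^{1/2}),\qquad\|S_\rho z\|=o_P(r^{1/2})\ \ (\rho\text{ fixed}).\tag{21}$$

*Step 3. The size of the bandwidths.* Let $h'$ minimize $\mathrm{ISE}$. Then $\mathrm{ISE}(h')=O_P(r)$, and $\mathrm{ISE}(\hat h)=O_P(r)$ by (16) and (21).

By (17), there are finitely many smooth functions $\varphi$, supported in the interior of $D'$, such that $\max_\varphi|\langle b_h,\varphi\rangle|\ge ch^2$ for all $h\le h_0$. Since $|\hat k|\le1$, (12) gives $|\langle k_h*(\chi\bar\xi),\varphi\rangle|\le CZ(2\rho_0)$ uniformly in $h$. Hence $h^2\le C\,\mathrm{ISE}(h)^{1/2}+CZ(2\rho_0)$. It follows that, for $h\in\{\hat h,h'\}$,
$$h=O_P(r^{1/4}),\qquad\|b_h\|_{D'}+\|k_h*(\chi\bar\xi)\|_{D'}=O_P(r^{1/2}).\tag{22}$$

*Step 4. Comparison of the two bandwidths.* Let $\mathcal K$ and $\mathcal K'$ denote convolution with $k_{\hat h}$ and $k_{h'}$. Expanding the inequality $\|\hat\lambda_{\hat h}-\tilde\lambda\|^2_{D'}\le\|\hat\lambda_{h'}-\tilde\lambda\|^2_{D'}$ and using (21) and (22), we get
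$$\mathrm{ISE}(\hat h)-\mathrm{ISE}(h')\le2\langle b_{\hat h}-b_{h'},z\rangle_{D'}+2\langle(\mathcal K-\mathcal K')(\chi\bar\xi),z\rangle_{D'}+o_P(r).$$
By (17), the Fourier tails of the functions $h^{-2}b_h1_{D'}$ are uniformly small. So the first term on the right is $o_P(r)$, by (21) and (22).

For the second term, choose $\delta$ with $r^{1/4}=o(\delta)$ and $\delta\rho_0\to0$. Put $z'=\vartheta z$, where
$$\vartheta(x)=\min\{1,(\operatorname{dist}(x,\mathbb R^d\setminus D')/\delta-1)_+\}.$$
By convexity, the part of $D'$ where $\vartheta<1$ is covered by $d$ sets, the $i$th of which meets each line parallel to the $i$th axis in length at most $C\delta$. On such a line, $\sup z^2\le C\rho_0\int z^2$, because $\hat z$ is supported in $B_{\rho_0}$. Therefore
$$\|z1_{D'}-z'\|^2\le C\delta\rho_0\|z\|^2=o_P(r),\qquad\|\nabla z'\|\le C\|z\|/\delta .$$
By (22), we may replace $z1_{D'}$ by $z'$ at a cost of $o_P(r)$.

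Since $\mathcal K-\mathcal K'=(I-\mathcal K')\mathcal K-(I-\mathcal K)\mathcal K'$, we have
$$\langle(\mathcal K-\mathcal K')(\chi\bar\xi),z'\rangle=\langle\mathcal K(\chi\bar\xi),(I-\mathcal K')^*z'\rangle-\langle\mathcal K'(\chi\bar\xi),(I-\mathcal K)^*z'\rangle .$$
With probability tending to one, $\max(\hat h,h')\le\delta$. In that case $(I-\mathcal K')^*z'$ and $(I-\mathcal K)^*z'$ are supported in $D'$, and their norms are at most $\max(\hat h,h')\|\nabla z'\|=o_P(r^{1/2})$. By (22), both terms are $o_P(r)$. This completes the proof. □

**Proof of Theorem 3** We return to the original units. The argument compares many models with one reference law, as is usual in lower bounds for adaptation [20]. Fix a small $\delta>0$, an integer $K$, and large numbers $\rho$ and $\Lambda_0$, to be chosen in this order. Put $a_l=\delta^{2K-l}$ for $1\le l\le K$. Each pattern is a Cox process with random intensity
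$$\mathcal I(x)=\Lambda_0\exp\Big\{\sum_{l=1}^Ka_l\operatorname{Re}\big(z_le^{i\rho^lv_l\cdot x}\big)\Big\},$$
where the $v_l$ are unit vectors and $|z_l|\le2$. Since $a_K^2=\delta a_1$,
$$\mathcal I(x)/\Lambda_0=1+\sum_la_l\operatorname{Re}\big(z_le^{i\rho^lv_l\cdot x}\big)+O(\delta a_1).$$
All $O$-terms are uniform in $x$, $K$, $\rho$ and the random variables. We define a reference law $\mathsf P_0$ and models $\mathsf P_1,\dots,\mathsf P_K$.

In case (a), under $\mathsf P_0$ the $v_l$ are uniform on the unit sphere, the $z_l$ are uniform on the unit circle, and all are independent. The model $\mathsf P_l$ is obtained by freezing $(v_j,z_j)$ for $j\le l$. The remaining factor of $\mathcal I$ is invariant in law under rigid motions. Averaging $\mathsf P_l$ over the frozen values gives back $\mathsf P_0$.

In cases (b) and (c), all $v_l$ equal one fixed unit vector $v$. Under $\mathsf P_0$, the $z_l$ are uniform on the disc $|z|\le2$, independently over $l$ and over the patterns. Under $\mathsf P_l$, the variable $z_l$ is instead uniform on the disc $|z-1|\le\delta$ in each pattern. Then $\mathcal I$ is $\exp\{a_l\cos(\rho^lv\cdot x)\}$ times a stationary field, and
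$$\mathsf P_l\le(2/\delta)^{2n}\,\mathsf P_0 .\tag{23}$$

In each case, $\mathsf P_l$ is a model of the required type with $\Lambda=6\Lambda_0/5$. For some phase $\alpha$, its intensity $\lambda$ satisfies
$$\lambda/\Lambda_0=1+a_l\cos(\rho^lv_l\cdot x+\alpha)+O(\delta a_l),$$
$$(\mathcal I-\lambda)/\Lambda_0=\sum_{j>l}a_j\operatorname{Re}\big(z_je^{i\rho^jv_j\cdot x}\big)+O(\delta a_l).$$

Take $h=\rho^{-l-1/2}$ and let $\rho\to\infty$. By uniform continuity of $\hat k$,
$$\sup_\omega\|k_h*(\chi e^{i\omega\cdot})-\hat k(h\omega)\chi e^{i\omega\cdot}\|\to0 .$$
Moreover, $\hat k(h\omega)\to1$ uniformly for $|\omega|\le\rho^l$, and $\hat k(h\omega)\to0$ uniformly for $|\omega|\ge\rho^{l+1}$. The conditional Poisson variance adds $O(\Lambda_0h^{-d})$ to $\mathrm{MISE}(h)$. So for large $\rho$, and then large $\Lambda_0$, we have in every model $\mathsf P_l$
$$R\le R_0\le\mathrm{MISE}(h)\le C\delta^2a_l^2\Lambda_0^2,$$
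with $C$ independent of $\delta$ and $K$.

Put $\gamma=(\ell(D')/2)^{1/2}$. For large $\rho$, the Riemann–Lebesgue lemma gives $\|\lambda/\Lambda_0-1\|_{D'}=a_l(\gamma+O(\delta))$. Now fix $\delta<1/4$ small enough, depending on $t$ but not on $K$. Then, under $\mathsf P_l$, the event $\int_{D'}(\lambda^*-\lambda)^2\le tR_0$ implies the event
$$E_l=\big\{\gamma a_l/2<\|\lambda^*/\Lambda_0-1\|_{D'}<2\gamma a_l\big\}.$$
The events $E_1,\dots,E_K$ depend only on the data and are disjoint. Hence $\mathsf P_0(E_l)\le1/K$ for some $l$.

In case (a), it follows that $\mathsf P_l(E_l)\le1/K$ for some choice of the frozen values. In cases (b) and (c), (23) gives $\mathsf P_l(E_l)\le(2/\delta)^{2n}/K$. Letting $K\to\infty$ proves the theorem. □

## §7. Conclusions

We have determined when replication gives a uniform oracle guarantee for the intensity of Cox and thinned patterns satisfying (C1) and (C2). In dimension at least two, two patterns suffice for every isotropic dependence structure. With one pattern, on the line, or under stationarity alone, no estimator has such a guarantee. For a fixed $C^2$ intensity shape, under the conditions of Theorem 2(b), the construction also gives a bandwidth that is optimal with leading constant one.

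The results have some limits. They hold in probability rather than in expectation. They use a margin at the edge of the window, and in Theorem 1 the oracle is charged for its error in that margin. Inhomogeneous Gibbs processes that are not thinnings of stationary ones are not covered. We make no claim about the two cross-validation rules of [10], and we have not studied the numerical performance of the new estimator.
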